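# The Exact Restricted Isometry Threshold of Power Series Based Distributed Hard Thresholding Pursuit

Claude

*Autonomous unpublished manuscript*

***Abstract*—In diffusion based power series hard thresholding pursuit (DiPSHTP), each node thresholds its update, averages the updates of its neighbors, thresholds again, and solves a local least squares problem. At unit step size, the known guarantee covers local restricted isometry constants (RICs) $\delta_{3K}$ up to about $0.357$. This paper shows that the exact network-independent threshold is $\delta_*=\sqrt7/(4+\sqrt2)\approx0.4887$. Below $\delta_*$, unit-step DiPSHTP converges linearly on every network. Conversely, fix $\delta>\delta_*$, a network with sufficiently small weights, and a common power series that is convergent and positive at $t=2$. Then, for some $K$, there are matrices with $\delta_{3K}\le\delta$ and a noiseless $K$-sparse signal that no node ever recovers. Node-dependent power series fail at half of the nodes of a suitable large network. Since an isolated node succeeds whenever $\delta_{3K}<1/\sqrt3$, cooperation can destroy recovery. The convergence proof rests on a sharp inequality for thresholding an average of thresholded vectors.**

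***Index Terms*—Compressed sensing, counterexamples, diffusion networks, hard thresholding pursuit, restricted isometry constant (RIC).**

## I. Introduction

Suppose that $L$ nodes observe one $K$-sparse signal $\mathbf x\in\mathbb C^N$ through

$$\mathbf y_v=\mathbf A_v\mathbf x+\mathbf e_v,\qquad v=1,\dots,L,\tag{1}$$

and try to recover it by exchanging sparse estimates. Guarantees for such schemes usually take the form of a bound on the RICs of the local matrices $\mathbf A_v$ that suffices on every network.

On a single node, hard thresholding pursuit (HTP) succeeds if $\delta_{3K}<1/\sqrt3\approx0.577$ [2]. One hard thresholding enlarges the error by at most $\eta=(\sqrt5+1)/2$, and this factor is tight [3], [4]. Distributed HTP [5], MoDiFIGHT [6] and FedIter-HT [7] threshold both before and after averaging, and their analyses pay for each thresholding separately. The resulting conditions, such as $\delta_{3K}<1/3$ in [5], are stricter than the single-node ones. These works do not decide whether the loss comes from the algorithms or from the proofs.

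Recently, Shashank, Bapat and Chakraborty [1] combined diffusion with the power series updates of [8] to obtain DiPSHTP. Their Theorem 2 pays a factor $\eta^2$ for the two thresholdings. At unit step size, it therefore covers $\delta_{3K}<(1+\eta^4)^{-1/2}\approx0.357$. This paper determines how far that result can be improved. The answer is

$$\delta_*:=\frac{\sqrt7}{4+\sqrt2}=0.48866\ldots\tag{2}$$

Our contributions are the following.

(i) We show that the factor $\eta^2\approx2.618$ can be replaced by $\gamma:=(8\sqrt2-11)^{-1/2}\approx1.785$ when errors are averaged in mean square, and that $\gamma$ is optimal (Theorem 1). Hence unit-step DiPSHTP converges on every network if $\delta_{3K}<\delta_*$ (Theorem 2).

(ii) For every $\delta>\delta_*$ and every common power series that is positive at $t=2$, we construct failing instances with $\delta_{3K}\le\delta$ on *every* network whose weights are small enough (Theorem 3). Node-dependent power series also admit no network-independent guarantee beyond $\delta_*$ (Corollary 1).

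(iii) We show that two equally weighted nodes, with $K=5$ and unit step size, can already fail for any $\delta>1/2$ (Theorem 4). In all these examples, if $\delta<1/\sqrt3$, each node would recover the signal by running HTP alone.

To our knowledge, neither the constant $\gamma$ nor the threshold $\delta_*$ has been determined before.

## II. Problem Setup and the Algorithm

### A. Notations

We write $[L]=\{1,\dots,L\}$ and $t_+=\max\{t,0\}$. The complement of an index set $T$ is $\overline T$, and $(\mathbf z)_T$ agrees with $\mathbf z$ on $T$ and vanishes elsewhere. The operator $\mathcal H_K$ keeps $K$ entries of largest magnitude, with ties broken arbitrarily. A vector is *$K$-separated* if its $K$-th largest magnitude is strictly greater than its $(K+1)$-th. Near such a vector, the set kept by $\mathcal H_K$ is constant.

### B. Network and Measurement Models

Node $v$ gives weight $c_{vu}\ge0$ to node $u$, and $\sum_uc_{vu}=1$. This is the normalization used in the proofs of [1]. Nothing else is assumed about $\mathbf C=[c_{vu}]$ unless stated.

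As in [1], node $v$ uses a power series $q_v$ that is convergent and positive at the eigenvalues of $\mathbf A_v\mathbf A_v^H$. Its smallest and largest values there are $\beta^{(v)}_{\min}$ and $\beta^{(v)}_{\max}$. Unit step size means $q_v\equiv1$.

### C. The DiPSHTP Algorithm

Table I recalls the algorithm. For $\mathbf C=\mathbf I$ and $q_v\equiv1$, every node runs ordinary HTP.

**TABLE I. DiPSHTP [1] at node $v$, started from $\mathbf x_v^0=\mathbf 0$**

| Step | Iteration $n+1$ |
|---|---|
| S1 | $\mathbf w_v=\mathbf x_v^n+\mathbf A_v^Hq_v(\mathbf A_v\mathbf A_v^H)(\mathbf y_v-\mathbf A_v\mathbf x_v^n)$, and $\boldsymbol\psi_v=\mathcal H_K(\mathbf w_v)$ |
| S2 | $T_v=\mathrm{supp}\,\mathcal H_K\big(\sum_uc_{vu}\boldsymbol\psi_u\big)$ |
| S3 | $\mathbf x_v^{n+1}$ minimizes $\lVert\mathbf y_v-\mathbf A_v\mathbf z\rVert_2$ subject to $\mathrm{supp}(\mathbf z)\subseteq T_v$ |

## III. Preliminaries

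**Definition 1.** *The RIC $\delta_s^{(v)}$ is the largest spectral norm of a principal submatrix of $\mathbf A_v^H\mathbf A_v-\mathbf I$ of order at most $s$.*

We need two known estimates, which are restated in [1, Lemmas 2–4].

**Lemma 1** ([8, Lemmas 3.3 and 3.4]). *Let $\mathbf Q_v=q_v(\mathbf A_v\mathbf A_v^H)$ and*

$$\rho_s^{(v)}:=\max\big\{1-(1-\delta_s^{(v)})\beta_{\min}^{(v)},\ (1+\delta_s^{(v)})\beta_{\max}^{(v)}-1\big\}.$$

*If $|T\cup\mathrm{supp}(\mathbf z)|\le s$, then $\|(\mathbf z-\mathbf A_v^H\mathbf Q_v\mathbf A_v\mathbf z)_T\|_2\le\rho_s^{(v)}\|\mathbf z\|_2$. If $|T|\le s$, then $\|(\mathbf A_v^H\mathbf Q_v\mathbf e_v)_T\|_2\le\beta_{\max}^{(v)}(1+\delta_s^{(v)})^{1/2}\|\mathbf e_v\|_2$.*

**Lemma 2** ([2]; [8, Lemma 3.5]). *If $\delta_{2K}^{(v)}<1$, the output of Step S3 satisfies*

$$\|\mathbf x_v^{n+1}-\mathbf x\|_2\le\frac{\|(\mathbf x)_{\overline{T_v}}\|_2}{\sqrt{1-(\delta_{2K}^{(v)})^2}}+\frac{\sqrt{1+\delta_K^{(v)}}}{1-\delta_{2K}^{(v)}}\|\mathbf e_v\|_2.$$

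## IV. Convergence Analysis

### A. Notation

We use the constants

$$g:=8\sqrt2-11=\gamma^{-2},\qquad\sigma:=\frac{1+\sqrt2}{2},\qquad\kappa:=2-\sigma^2=0.5428\ldots$$

They satisfy

$$\frac1\sigma=2\sqrt2-2,\qquad1-g=\frac1{\sigma^2},\qquad\delta_*^2=\frac g{1+g}=\frac1{1+\gamma^2}.\tag{3}$$

### B. Thresholding an Average of Thresholded Vectors

**Theorem 1.** *Let $\mathbf x\in\mathbb C^N$ be supported in a set $S$ with $|S|=K$. Let $\mathbf w_1,\dots,\mathbf w_L\in\mathbb C^N$, and let $J_u$ be the set of $K$ indices kept in $\mathcal H_K(\mathbf w_u)$. For weights $c_u\ge0$ with sum one, put $\bar{\boldsymbol\psi}=\sum_uc_u\mathcal H_K(\mathbf w_u)$ and $T=\mathrm{supp}\,\mathcal H_K(\bar{\boldsymbol\psi})$. Then*

$$g\,\|(\mathbf x)_{\overline T}\|_2^2\le\sum_uc_u\|(\mathbf w_u-\mathbf x)_{S\cup J_u}\|_2^2.\tag{4}$$

*The constant $g$ cannot be increased.*

The proof charges each false entry that a node transmits to a true coordinate that the node discards. A single multiplier then decouples the coordinates. Its value depends on the levels at which the nodes threshold.

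*Proof.* **Step 1 (Splitting the error).** Regard $u$ as random with law $(c_u)$, and drop it from the notation. Let $\tau=\min_{j\in J}|w_j|$. Since $|S|=|J|$, we can match $S\setminus J$ bijectively with $J\setminus S$.

For $i\in S$, let $W_i=|w_i|$, and let $D_i$ be the event $i\notin J$. On $D_i$, let $Z_i$ be the magnitude of the entry of $\mathbf w$ matched with $i$. Off $D_i$, let $Z_i=0$. Then

$$W_i\le\tau\le Z_i\ \text{ on }D_i,\qquad W_i\ge\tau\ \text{ off }D_i.\tag{5}$$

The right side of (4) equals $\sum_{i\in S}\mathcal E_i$, where $\mathcal E_i:=\mathbb E[|w_i-x_i|^2+Z_i^2]$. Define

$$p_i=\Pr(D_i),\quad a_i=|\bar\psi_i|,\quad b_i=\mathbb E[W_i1_{D_i}],\quad f_i=\mathbb EZ_i.$$

By (5), $f_i\ge b_i$. Since $\bar\psi_i=\mathbb E[w_i(1-1_{D_i})]$, we also have $|\mathbb Ew_i|\le a_i+b_i\le\mathbb EW_i$. Two applications of the Cauchy–Schwarz inequality give

$$\mathbb E[W_i^2+Z_i^2]\ge Q_i:=\frac{a_i^2}{1-p_i}+\frac{b_i^2+f_i^2}{p_i}\ge\Big(a_i+\sqrt{b_i^2+f_i^2}\Big)^2.\tag{6}$$

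A fraction with zero denominator has zero numerator and is read as zero. Using (3) and minimizing over $|x_i|$,

$$\mathcal E_i-g|x_i|^2\ge\frac{|x_i|^2}{\sigma^2}-2|x_i|(a_i+b_i)+Q_i\ge Q_i-\sigma^2(a_i+b_i)^2.\tag{7}$$

**Step 2 (Choice of the multiplier).** Let $M=S\setminus T$, and let $\theta$ be the $K$-th largest magnitude in $\bar{\boldsymbol\psi}$. If $\theta=0$, then $a_i=0$ for $i\in M$. The right side of (7) is then at least $\kappa b_i^2\ge0$ on $M$, and (4) follows.

Otherwise, rescale so that $\theta=1$. Then $a_i\le1$ on $M$, $a_i\ge1$ on $S\cap T$, and $|T\setminus S|=|M|$. Therefore

$$\sum_{i\in S}f_i=\mathbb E\sum_{j\in J\setminus S}|w_j|\ge\sum_{j\in T\setminus S}|\bar\psi_j|\ge|M|.\tag{8}$$

Put $U=\mathbb E(\tau-\sigma)_+$. Set $\Lambda=1$ if $U\ge0.043$, and $\Lambda=1/\sigma$ otherwise. We will prove that

$$\mathcal E_i\ge\Lambda f_i\qquad(i\in S\cap T),\tag{9}$$

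$$\Phi_i:=Q_i-\sigma^2(a_i+b_i)^2-\Lambda(f_i-1)\ge0\qquad(i\in M).\tag{10}$$

Together with (7) and (8), these give

$$\sum_{i\in S}\mathcal E_i-g\|(\mathbf x)_M\|_2^2\ge\Lambda\Big(\sum_{i\in S}f_i-|M|\Big)\ge0,$$

which is (4). From now on we fix $i$ and drop it from the notation.

**Step 3 (Proof of (9)).** Let $\omega=\mathbb EW$. Then $\omega\ge1+b$ and $\mathcal E\ge\mathbb E[(W-\omega)^2+Z^2]$. For any numbers $0\le w\le z$,

$$(w-\omega)^2+z^2\ge\omega z/\sigma.\tag{11}$$

Indeed, if $z\ge\omega$, then $z^2\ge\omega z$. If $z<\omega$, the left side is at least $\omega^2-2\omega z+2z^2\ge(2\sqrt2-2)\omega z$.

By (5) and (11), $\mathcal E\ge\omega f/\sigma$. This proves (9) when $\Lambda=1/\sigma$ or $\omega\ge\sigma$.

In the remaining case, $U\ge0.043$ and $\nu:=\sigma-\omega\in(0,\sigma-1]$. We claim that, pointwise,

$$(W-\omega)^2+Z^2-Z+\frac\nu\sigma W1_D\ge4\nu(\tau-\sigma)_+.\tag{12}$$

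There are four cases.

- Off $D$, the left side is $(W-\omega)^2$. If $\tau>\sigma$, it is at least $(\tau-\sigma+\nu)^2\ge4\nu(\tau-\sigma)$.
- On $D$ with $\tau>\sigma$, we have $Z^2-Z\ge Z-1\ge\tau-\sigma$, and $4\nu<1$.
- On $D$ with $\tau\le\sigma$ and $W\ge1/2$, we have $Z^2-Z\ge W^2-W$. The left side is thus at least $(W-\omega)^2+W^2-\omega W/\sigma$, which is nonnegative by (11).
- On $D$ with $\tau\le\sigma$ and $W<1/2$, we have $(W-\omega)^2\ge1/4\ge Z-Z^2$.

Taking expectations in (12) and using $b\le\omega-1\le\sigma-1$,

$$\mathcal E-f\ge\nu\big(4U-(1-1/\sigma)\big)\ge0,$$

because $1-1/\sigma=3-2\sqrt2<0.172$. This proves (9).

**Step 4 (Proof of (10) for $\Lambda=1$).** For either value of $\Lambda$, (6) gives $\Phi\ge P$, where

$$P:=\big(a+\sqrt{b^2+f^2}\big)^2-\sigma^2(a+b)^2-\Lambda(f-1).$$

We bound $P$ for all $0\le a\le1$ and $0\le b\le f$. At $a=0$,

$$P\ge\kappa f^2-\Lambda f+\Lambda\ge\Lambda-\frac{\Lambda^2}{4\kappa}>\frac12,$$

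since the third expression is $0.539\ldots$ for $\Lambda=1$ and $0.512\ldots$ for $\Lambda=1/\sigma$. At $a=1$, we use $2\sqrt{b^2+f^2}\ge\sqrt2(b+f)$, $\sqrt2>\Lambda$ and $f\ge b$ to get

$$P\ge(1+\sqrt2b)^2-\sigma^2(1+b)^2-\Lambda(b-1)=\kappa(1-b)^2-(1-\Lambda)(1-b).$$

Since $\sigma>1$, $P$ is concave in $a$. Hence

$$P\ge\frac{1-a}2+a\big[\kappa(1-b)^2-(1-\Lambda)(1-b)\big].\tag{13}$$

For $\Lambda=1$, the right side is nonnegative, and (10) follows.

**Step 5 (Proof of (10) for $\Lambda=1/\sigma$).** Suppose that $\Phi<0$. The bracket in (13) is negative only if $0<1-b<(1-\Lambda)/\kappa$, and $(1-\Lambda)/\kappa<0.317$. The bracket is always at least $-(1-\Lambda)^2/(4\kappa)>-0.0136$. So (13) forces

$$b>0.683,\qquad a>0.972.\tag{14}$$

In particular, $0<p<1$. The function $f^2/p-\Lambda f$ is increasing for $f\ge b$, so $\Phi$ remains negative when $f$ is replaced by $b$. After this replacement,

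$$0>\Phi=P+\frac{\big(ap-\sqrt2b(1-p)\big)^2}{p(1-p)}\ge-0.0136+4\big(p(a+\sqrt2b)-\sqrt2b\big)^2.$$

With (14), this gives $p<(\sqrt2b+0.059)/(\sqrt2b+0.972)$. On the other hand, (5) gives

$$b\le\mathbb E[\tau1_D]\le\sigma p+U<\sigma p+0.043.$$

Eliminating $p$,

$$0>(b-0.043)(\sqrt2b+0.972)-\sigma(\sqrt2b+0.059)\ge1.414b^2-0.796b-0.114.$$

The last polynomial is positive at $b=0.683$ and increasing beyond it. This contradicts (14), and (4) is proved.

**Step 6 (Sharpness).** Let $p_*=2-\sqrt2$ and $r_*=2\sqrt2-2$. Direct calculation gives

$$r_*(1-p_*)=p_*^2,\qquad g=1-2p_*^2=p_*\big[(1-p_*)^2+p_*^2\big]+(1-p_*)(1-r_*)^2.\tag{15}$$

Take $K=1$, $\mathbf x=(1,0)$, $\mathbf w_1=(p_*,p_*+t)$ with $t>0$, $\mathbf w_2=(r_*,0)$, and weights $p_*$ and $1-p_*$. Then $\bar{\boldsymbol\psi}=(p_*^2,p_*^2+p_*t)$, so $T=\{2\}$. The left side of (4) is $g$, and by (15) the right side tends to $g$ as $t\to0$. □

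### C. DiPSHTP Convergence

Let $h_v^n=\|\mathbf x_v^n-\mathbf x\|_2$, and define

$$d_v=\frac\gamma{\sqrt{1-(\delta_{2K}^{(v)})^2}},\qquad\xi_v=\beta_{\max}^{(v)}\sqrt{1+\delta_{2K}^{(v)}}\,\|\mathbf e_v\|_2,\qquad\tilde\xi_v=\frac{\sqrt{1+\delta_K^{(v)}}}{1-\delta_{2K}^{(v)}}\|\mathbf e_v\|_2.$$

**Theorem 2 (Convergence below $\delta_*$).** *Suppose that $\delta_{2K}^{(v)}<1$ for all $v$, and that*

$$\alpha:=\max_vd_v\Big(\sum_uc_{vu}\big(\rho_{3K}^{(u)}\big)^2\Big)^{1/2}<1.\tag{16}$$

*Then, with $\Xi:=\max_v\big[d_v(\sum_uc_{vu}\xi_u^2)^{1/2}+\tilde\xi_v\big]$,*

$$\max_vh_v^n\le\alpha^n\|\mathbf x\|_2+\frac\Xi{1-\alpha}.\tag{17}$$

*If $q_v\equiv1$ and $\delta_{3K}^{(v)}<\delta_*$ for all $v$, then (16) holds for every $\mathbf C$.*

*Proof.* Choose $S\supseteq\mathrm{supp}(\mathbf x)$ with $|S|=K$. In Step S1,

$$\mathbf w_u-\mathbf x=(\mathbf I-\mathbf A_u^H\mathbf Q_u\mathbf A_u)(\mathbf x_u^n-\mathbf x)+\mathbf A_u^H\mathbf Q_u\mathbf e_u.$$

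We have $|S\cup J_u|\le2K$ and $|S\cup J_u\cup\mathrm{supp}(\mathbf x_u^n)|\le3K$. Lemma 1 therefore gives $\|(\mathbf w_u-\mathbf x)_{S\cup J_u}\|_2\le\rho_{3K}^{(u)}h_u^n+\xi_u$. By Theorem 1 and Lemma 2,

$$h_v^{n+1}\le d_v\Big(\sum_uc_{vu}\big(\rho_{3K}^{(u)}h_u^n+\xi_u\big)^2\Big)^{1/2}+\tilde\xi_v.$$

Minkowski's inequality yields $\max_vh_v^{n+1}\le\alpha\max_vh_v^n+\Xi$, which implies (17).

If $q_v\equiv1$, then $\rho_{3K}^{(v)}=\delta_{3K}^{(v)}$. With $\delta=\max_v\delta_{3K}^{(v)}$, we get $\alpha\le\gamma\delta/\sqrt{1-\delta^2}$. By (3), this is less than one when $\delta<\delta_*$. □

Without noise, recovery is exact after finitely many iterations. Indeed, once $h_v^n$ is below the smallest nonzero magnitude in $\mathbf x$, the selected support contains $\mathrm{supp}(\mathbf x)$, and Step S3 returns $\mathbf x$.

## V. Counterexamples

All examples in this section are real and noiseless, and satisfy $\mathbf A_v\mathbf A_v^T=2\mathbf I$. For such matrices, a power series is admissible exactly when it converges at $t=2$ to a positive value. It then acts only through its *gain* $\mu_v:=q_v(2)$.

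### A. From Cycles to Sensing Matrices

We first prescribe a cycle of the algorithm and then fit matrices to it. Liu and Barber [9] similarly fit a quadratic objective to a prescribed stationary point of centralized thresholding.

**Definition 2.** *Fix $\mathbf C$ and gains $\mu_v>0$. A trap of order $K_0$ with constant $\delta'$ consists of a real $K_0$-sparse vector $\mathbf x^\circ$, real symmetric matrices $\mathbf E_v$ with $\|\mathbf E_v\|_{2\to2}\le\delta'$, sets $T_v^i$ of size $K_0$, and vectors $\mathbf w_v^i$, for $v\in[L]$ and $i\in\{0,1\}$. These must satisfy:*

*(T1) With $\mathbf z_v^i:=(\mathbf w_v^i)_{T_v^i}$, we have $\mathbf w_v^i=\mathbf z_v^i-\mu_v(\mathbf I-\mathbf E_v)(\mathbf z_v^i-\mathbf x^\circ)$.*

*(T2) The vectors $\mathbf w_v^i$ and $\sum_uc_{vu}\mathcal H_{K_0}(\mathbf w_u^i)$ are $K_0$-separated, and thresholding the latter selects $T_v^{1-i}$.*

*(T3) No $T_v^i$ contains $\mathrm{supp}(\mathbf x^\circ)$.*

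**Lemma 3.** *Suppose that there is a trap of order $K_0$ with constant $\delta'<\delta<1$. Let $K=K_0+1$, and let $s\ge3K$ be any integer. Then there are a $K$-sparse $\mathbf x$ and matrices $\mathbf A_v\in\mathbb R^{N/2\times N}$, with $\mathbf A_v\mathbf A_v^T=2\mathbf I$ and $\delta_s^{(v)}\le\delta$, on which DiPSHTP started from zero satisfies*

$$\mathbf x_v^{n+2}=\mathbf x_v^n\ne\mathbf x\qquad\text{for all }v\text{ and all }n\ge1.\tag{18}$$

*Every vector thresholded during this run is $K$-separated.*

*Proof.* **Stage A (Entering the trap).** Add a coordinate with index $0$. For $\lambda,R>0$, put $\mathbf f_v=\lambda\mathbf w_v^0/\mu_v$ and

$$\mathbf x=\begin{bmatrix}R\\\mathbf x^\circ\end{bmatrix},\qquad\mathbf G_v=\begin{bmatrix}1&\mathbf f_v^T\\\mathbf f_v&\mathbf I-\mathbf E_v+\mathbf f_v\mathbf f_v^T\end{bmatrix}.$$

Fix $\lambda$ so small that every $\mathbf F_v:=\mathbf I-\mathbf G_v$ has norm less than $\delta$. Then $\mathbf G_v$ is positive definite and $\|\mathbf f_v\|_2<1$. Consider the algorithm with Gram matrices $\mathbf G_v$ and constant step sizes $\mu_v$.

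Let $\mathbf r=\mathbf z_v^i-\mathbf x^\circ$ and $\mathbf z=(R-\mathbf f_v^T\mathbf r,\ \mathbf z_v^i)$. Then $\mathbf G_v(\mathbf z-\mathbf x)=(0,(\mathbf I-\mathbf E_v)\mathbf r)$, which vanishes on $\{0\}\cup T_v^i$ by (T1). So $\mathbf z$ is the least squares solution on this set. The next vector to be thresholded is $(R-\mathbf f_v^T\mathbf r,\ \mathbf w_v^i)$. For large $R$, coordinate $0$ dominates in both thresholdings. By (T2), the supports $\{0\}\cup T_v^i$ are then followed by the supports $\{0\}\cup T_v^{1-i}$.

In the first iteration, node $v$ thresholds $\mu_v\mathbf G_v\mathbf x$. As $R\to\infty$,

$$R^{-1}\mu_v\mathbf G_v\mathbf x\to\mu_v(1,\mathbf f_v)=(\mu_v,\lambda\mathbf w_v^0).$$

Coordinate $0$ is strictly the largest in these limits, and hence also in the averages of their thresholded versions. By (T2), all these vectors are $K$-separated, and node $v$ selects $\{0\}\cup T_v^1$. The same then holds for all large $R$. Fix such an $R$. By (T3), (18) holds.

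**Stage B (Completion to a tight frame).** We combine the Halmos dilation [10] with a Hadamard matrix. Let $\ell$ be a power of two, and let $\mathbf O$ be the normalized Sylvester–Hadamard matrix of order $\ell$. It is symmetric and orthogonal, with entries $\pm\ell^{-1/2}$. Define

$$\mathbf J_v=\begin{bmatrix}-\mathbf F_v\otimes\mathbf I_\ell&(\mathbf I-\mathbf F_v^2)^{1/2}\otimes\mathbf O\\(\mathbf I-\mathbf F_v^2)^{1/2}\otimes\mathbf O&\mathbf F_v\otimes\mathbf I_\ell\end{bmatrix},$$

and let $N$ be its order. This matrix is symmetric, has trace zero, and satisfies $\mathbf J_v^2=\mathbf I$. Hence $\mathbf I+\mathbf J_v$ is twice an orthogonal projection of rank $N/2$. We can thus write $\mathbf I+\mathbf J_v=\mathbf A_v^T\mathbf A_v$ with $\mathbf A_v\mathbf A_v^T=2\mathbf I$.

The entries of the off-diagonal blocks have magnitude at most $\ell^{-1/2}$. So $\delta_s^{(v)}\le\|\mathbf F_v\|_{2\to2}+s\ell^{-1/2}\le\delta$ for large $\ell$.

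Identify the coordinates of Stage A with the first of the $\ell$ copies in the upper block, and extend $\mathbf x$ by zeros. On these coordinates the Gram matrix is $\mathbf G_v$. If $\mathbf x_v^n$ is supported on them, every other entry of $\mathbf w_v$ has magnitude at most $\mu_v\ell^{-1/2}\|\mathbf x_v^n-\mathbf x\|_2$.

The run of Stage A involves finitely many vectors, all $K$-separated. For large $\ell$, the new entries are therefore always discarded in Step S1, and the run is unchanged. □

### B. Two Families of Traps

For small gains, a fixed point suffices.

**Lemma 4.** *Let $0<\delta'<1$. If $\mu_v<\delta'/(1-\delta'^2)$ for all $v$, then every network has a trap of order $1$ with constant $\delta'$.*

*Proof.* Take $\mathbf x^\circ=(1,0)$, $T_v^i=\{2\}$,

$$\mathbf E_v=-\begin{bmatrix}0&\delta'\\\delta'&0\end{bmatrix},\qquad\mathbf w_v^i=\big(\mu_v(1-\delta'^2),\ \delta'\big).$$

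Then $\mathbf z_v^i=(0,\delta')$, and (T1) holds by direct calculation. Every node transmits $(0,\delta')$, so (T2) and (T3) hold. □

For larger gains, we make the nodes lose one half of the support whenever they find the other. Use $3k$ coordinates, arranged in triples $(X_j,Y_j,F_j)$ for $j\in[k]$. Let $\mathbf x^\circ$ equal $(1,1,0)$ on each triple. Given an involution $j\mapsto j'$ of $[k]$, let $\boldsymbol\Pi$ be the permutation matrix that exchanges $X_j$ with $Y_{j'}$ and $F_j$ with $F_{j'}$. It is symmetric and fixes $\mathbf x^\circ$.

Choose bits $\chi_{vj}\in\{0,1\}$ and levels $a_0,a_1,b\in(0,1]$ such that, for all $v$ and $j$,

$$a_1<\min\{a_0,b\},\qquad b\le\mu_v,\qquad P_{vj}:=\sum_uc_{vu}\chi_{uj}\ne P_0:=\frac{a_0}{a_0+b}.\tag{19}$$

Call $j$ *exceptional* at $v$ if $P_{vj'}<P_0$, and *regular* otherwise. Table II defines vectors $\mathbf w_v^0,\mathbf r_v,\mathbf t_v$ and a set $T_v^0$, one triple at a time.

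**TABLE II. Triple $j$ at node $v$, where $\chi=\chi_{vj}$**

| | $j$ regular | $j$ exceptional |
|---|---|---|
| $T_v^0$ | $\{Y_j,F_j\}$ | $\{X_j,Y_j\}$ |
| $\mathbf w_v^0$ | $(\mu_v,\ a_\chi,\ b\chi)$ | $(1,\ a_\chi,\ b\chi)$ |
| $\mathbf r_v$ | $(-1,\ a_\chi-1,\ b\chi)$ | $(0,\ a_\chi-1,\ 0)$ |
| $\mathbf t_v$ | $(0,\ a_\chi-1,\ b\chi)$ | $(0,\ a_\chi-1,\ b\chi/\mu_v)$ |

**Lemma 5.** *Suppose that (19) holds, that each node has a regular index, and that for all $v$ and both signs,*

$$\|\mathbf t_v\pm\boldsymbol\Pi\mathbf t_v\|_2\le\delta'\,\|\mathbf r_v\pm\boldsymbol\Pi\mathbf r_v\|_2.\tag{20}$$

*Then there is a trap of order $2k$ with constant $\delta'$.*

*Proof.* **Step 1 (The matrices).** The two vectors in (20) lie in the $\pm1$ eigenspace of $\boldsymbol\Pi$. Any real unit vector can be mapped to any other by a symmetric orthogonal map, namely a reflection or the identity. So on each eigenspace, some symmetric map of norm at most $\delta'$ sends $\mathbf r_v\pm\boldsymbol\Pi\mathbf r_v$ to $\mathbf t_v\pm\boldsymbol\Pi\mathbf t_v$. Let $\mathbf E_v$ be the direct sum of these two maps. It commutes with $\boldsymbol\Pi$, and $\mathbf E_v\mathbf r_v=\mathbf t_v$.

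Table II shows that $\mathbf z_v^0-\mathbf x^\circ=\mathbf r_v$ and $\mathbf w_v^0=\mathbf z_v^0-\mu_v(\mathbf r_v-\mathbf t_v)$. This is (T1) for $i=0$.

**Step 2 (The two thresholdings).** By (19), exactly two entries of each triple of $\mathbf w_v^0$ exceed $a_1$. These are $X_j,F_j$ if $\chi_{vj}=1$, and $X_j,Y_j$ if $\chi_{vj}=0$. Thus $\mathbf w_v^0$ is $2k$-separated, and these entries are transmitted.

In the average at node $v$, the entry $X_j$ is at least $b$, the entry $Y_j$ is $a_0(1-P_{vj})$, and the entry $F_j$ is $bP_{vj}$. Compare them with $\theta:=bP_0=a_0(1-P_0)$, which is less than $b$. If $P_{vj}>P_0$, the entry $F_j$ lies above $\theta$ and the entry $Y_j$ lies below it. If $P_{vj}<P_0$, the reverse holds.

So the average is $2k$-separated. Node $v$ selects all $X_j$, together with $F_j$ when $j'$ is regular and $Y_j$ when $j'$ is exceptional. This set is the image of $T_v^0$ under $\boldsymbol\Pi$, and we call it $T_v^1$.

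**Step 3 (The second phase).** Put $\mathbf w_v^1=\boldsymbol\Pi\mathbf w_v^0$. Applying $\boldsymbol\Pi$ to Steps 1 and 2 gives (T1) and (T2) for $i=1$. If $j$ is regular at $v$, then $X_j\notin T_v^0$ and $Y_{j'}\notin T_v^1$. This gives (T3). □

### C. DiPSHTP Failure Above $\delta_*$

**Theorem 3 (Failure on every network with small weights).** *There are absolute constants $c_0,C_0>0$ with the following property. Let $\delta_*<\delta<1$, and let $\mathbf C$ satisfy*

$$\max_{v,u}c_{vu}\le c_0(\delta-\delta_*)^3.\tag{21}$$

*Let the gains $q_v(2)>0$ be either all at most $3/5$ or all at least $3/5$. This holds in particular when the nodes share one power series.*

*Then, for some $K\le C_0(\delta-\delta_*)^{-2}\ln(2L)$, there are a $K$-sparse $\mathbf x$ and matrices with $\mathbf A_v\mathbf A_v^T=2\mathbf I$ and $\delta_{3K}^{(v)}\le\delta$ on which noiseless DiPSHTP satisfies (18). Thus no node converges to $\mathbf x$. The order $3K$ may be replaced by any larger order.*

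*Proof.* By Lemma 3, it suffices to find a trap of suitable order with constant less than $\delta$. If all gains are at most $3/5$, use Lemma 4 with $\delta'=\delta_*$, noting that $\delta_*/(1-\delta_*^2)>0.64$. Assume from now on that all gains are at least $3/5$.

**Step 1 (Levels).** Let $\zeta=c_1(\delta-\delta_*)$, where the absolute constant $c_1\le0.007$ is fixed in Step 3, and let $c_0=c_1^3/3$. With $p_*$ and $r_*$ as in (15), set

$$a_0=r_*,\qquad a_1=p_*,\qquad b\in[p_*+\zeta,\ p_*+2\zeta].$$

Choose $b$ so that $P_0$ is not a subset sum of any row of $\mathbf C$. This excludes only finitely many values. Since $b<3/5$, (19) then holds for every choice of the bits. By (15), $p_*=r_*/(r_*+p_*)$, and so

$$p_*-P_0=\frac{p_*(b-p_*)}{r_*+b}\ge\frac\zeta3.\tag{22}$$

**Step 2 (Bits).** Let $k_0=\lceil\zeta^{-2}\ln(6L)\rceil$ and $k=2k_0$. Pair each $j\le k_0$ with $j'=j+k_0$. Put

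$$\pi_*:=2g^2/p_*^2=0.5735\ldots$$

Since $p_*=0.5857\ldots$, we have $2p_*-1<\pi_*<p_*$. Hence there is a law on pairs of bits under which each bit has mean $p_*$ and their product has mean $\pi_*$. Draw $(\chi_{vj},\chi_{vj'})$ from this law, independently over $v\in[L]$ and $j\le k_0$.

Each $P_{vj}$ has mean $p_*$. By (21), its variance is at most $\frac14\sum_uc_{vu}^2\le\zeta^3/12$. By (22) and Chebyshev's inequality, a given index is exceptional at $v$ with probability at most $\zeta$.

For each $v$, consider the fractions of indices $j\in[k]$ that have $\chi_{vj}=1$, that have $\chi_{vj}\chi_{vj'}=1$, and that are exceptional. Each fraction is an average of $k_0$ independent variables in $[0,1]$. By Hoeffding's inequality, it differs from its mean by more than $\zeta$ with probability at most $2e^{-2k_0\zeta^2}$.

Since $6Le^{-2k_0\zeta^2}<1$, we can fix bits for which none of these $3L$ deviations occurs. At every node, the first two fractions are then within $\zeta$ of $p_*$ and $\pi_*$. The third is at most $2\zeta$, so regular indices exist.

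**Step 3 (Verifying (20)).** Fix $v$. Write $\langle\cdot\rangle$ for the average over $j\in[k]$, with $\chi=\chi_{vj}$ and $\chi'=\chi_{vj'}$. All implied constants below are absolute. By Step 2 and (15),

$$V_1:=\big\langle(1-a_\chi)^2+b^2\chi\big\rangle=g+O(\zeta),$$

$$V_2:=\langle1-a_\chi\rangle=g+O(\zeta),\qquad V_3:=\langle b^2\chi\chi'\rangle=2g^2+O(\zeta).$$

If all indices were regular, Table II would give

$$\|\mathbf t_v\|_2^2=kV_1,\quad\mathbf t_v^T\boldsymbol\Pi\mathbf t_v=kV_3,\quad\|\mathbf r_v\|_2^2=k(1+V_1),\quad\mathbf r_v^T\boldsymbol\Pi\mathbf r_v=k(2V_2+V_3).$$

All entries of $\mathbf r_v$ and $\mathbf t_v$ lie in $[-1,1]$, so the exceptional indices change these four quantities by $O(\zeta k)$. Therefore

$$\frac{\|\mathbf t_v\pm\boldsymbol\Pi\mathbf t_v\|_2^2}{2k}=g(1\pm2g)+O(\zeta),\qquad\frac{\|\mathbf r_v\pm\boldsymbol\Pi\mathbf r_v\|_2^2}{2k}=(1+g)(1\pm2g)+O(\zeta).$$

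The common factor $1\pm2g$, which is the reason for our choice of $\pi_*$, exceeds $0.37$. By (3), both ratios equal $\delta_*^2+O(\zeta)$ for small $\zeta$. For a small enough absolute $c_1$, (20) thus holds with $\delta'=(\delta+\delta_*)/2$. Lemma 5 provides the trap, and $K=4k_0+1$. □

Condition (21) holds for uniform weights on any graph of sufficiently large minimum degree. In particular, it holds on large complete graphs. The restriction on the gains can be dropped if the network is chosen after them.

**Corollary 1 (Node-dependent power series).** *Let $\delta_*<\delta<1$ and $L\ge2c_0^{-1}(\delta-\delta_*)^{-3}$. Let $q_1,\dots,q_L$ be any power series that are convergent and positive at $t=2$. Then there are a symmetric $\mathbf C$ with positive entries and a noiseless instance with all $\delta_{3K}^{(v)}\le\delta$, for some $K$, on which at least half of the nodes do not converge to $\mathbf x$.*

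*Proof.* Some set $V$ of at least $L/2$ nodes has all gains at most $3/5$, or all gains at least $3/5$. Apply Theorem 3 to $V$ with uniform weights, and give each remaining node a copy of one of the resulting matrices. Let $\mathbf C_1$ average uniformly within $V$ and act as the identity elsewhere. Put $\mathbf C=(1-\lambda)\mathbf C_1+\lambda\mathbf 1\mathbf 1^T/L$.

Each estimate is determined by its selected support. So all messages belong to a finite set that does not depend on $\lambda$. For $\lambda=0$, the nodes of $V$ threshold finitely many vectors, and these are $K$-separated by Lemma 3. By induction on $n$, the nodes of $V$ select the same supports for all sufficiently small $\lambda>0$. □

### D. A Two-Node Example

Most of the loss is already present in the smallest network.

**Theorem 4.** *Let $L=2$, $c_{vu}=1/2$ and $1/2<\delta<1$. Let both nodes use a power series with gain $\mu>0$. Then there is a noiseless instance with $\delta_{3K}^{(v)}\le\delta$ that satisfies (18). One can take $K=5$ if $\mu>2/3$, and $K=2$ otherwise.*

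*Proof.* Fix $\delta'\in(1/2,\delta)$. If $\mu\le2/3$, apply Lemmas 4 and 3.

If $\mu>2/3$, take $k=2$ and $j'=j$, and let $\chi_{vj}=1$ exactly when $j=v$. For small $t>0$, set

$$a_1=\tfrac23,\qquad a_0=\tfrac23+t,\qquad b=\tfrac23+2t.$$

Then $P_{vj}=1/2>P_0$, so (19) holds and all indices are regular. In the coordinate order $(X_1,X_2,Y_1,Y_2,F_1,F_2)$, as $t\to0$,

$$\mathbf r_1\to\tfrac13(-3,-3,-1,-1,2,0),\qquad\mathbf t_1\to\tfrac13(0,0,-1,-1,2,0).$$

For node $2$, the last two entries are exchanged. The squares of the two norms in (20) tend to $20/9$ and $80/9$ for the plus sign, and to $4/9$ and $16/9$ for the minus sign. Both ratios of norms tend to $1/2$, so (20) holds for small $t$. Now apply Lemmas 5 and 3. □

*Remark 1 (The cause of failure).* Take $q_v\equiv1$ and $\delta<1/\sqrt3$ in Theorem 3 or 4. By [2], each node alone recovers every $K$-sparse signal from its own measurements.

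The network also succeeds if it exchanges $\mathbf w_u$ in place of $\mathcal H_K(\mathbf w_u)$. To see this, let $\bar{\mathbf w}=\sum_uc_{vu}\mathbf w_u$. The standard estimate from [2], followed by the triangle inequality and Lemma 1, gives

$$\|(\mathbf x)_{\overline{T_v}}\|_2\le\sqrt2\,\|(\bar{\mathbf w}-\mathbf x)_{S\cup T_v}\|_2\le\sqrt2\,\delta\max_uh_u^n.$$

Lemma 2 then gives the contraction factor $\sqrt2\delta/\sqrt{1-\delta^2}<1$. The drop from $1/\sqrt3$ to $\delta_*$ is thus caused by averaging vectors that have already been thresholded.

*Remark 2 (Scope).* These are worst-case results about exact recovery. The matrices are chosen after the gains, $N$ is large, and the signal has one dominant entry. The examples make no claim about Gaussian matrices such as those simulated in [1]. The boundary case $\delta_{3K}=\delta_*$ is not decided here.
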